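# THE SMALLEST CIRCULANT EMBEDDING OF A RANDOM TOEPLITZ CORRELATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation by circulant embedding requires an $(m+1)\times(m+1)$ Toeplitz correlation matrix $R$ to be extended to a nonnegative definite circulant matrix of order $2M$. This paper determines how large $M$ must be when $R$ is drawn uniformly from the real symmetric Toeplitz correlation matrices and the added entries may be chosen freely. The probability that an embedding exists is first obtained in closed form for all $m$ and $M$. For the minimal embedding it is $(e/2\pi+o(1))^{m/2}$. The least possible $M$, divided by $m^{3/2}$, is then shown to have the limiting distribution function $\exp(-\pi^2/(36x^2))$. Moreover, this least $M$ is asymptotic in probability to $\pi l/\sqrt{12}$, where $l$ is the shortest length scale of a Gaussian correlation that can be factored out of $R$.

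**Key words.** circulant embedding, Toeplitz matrices, moment spaces, cyclic polytopes, random matrices

**AMS subject classifications.** 15B05, 60B20, 60G10, 65C20

## 1. Introduction.

A stationary Gaussian process can be sampled exactly at $m+1$ equispaced points by FFTs of length $2M$, once its correlation matrix $R$ has been embedded in a nonnegative definite circulant matrix of order $2M$ (Dietrich and Newsam [7]; Wood and Chan [18]). The value of the method thus depends on how small $M$ can be. Dietrich and Newsam showed that $M=m$ suffices for several families of correlations, and were led to suggest that such minimal embeddings "may be quite common." We ask how common they are among all correlation matrices, and what size is needed when they fail.

Earlier results on $M$ are of three kinds. First, there are upper bounds in terms of the condition number $\kappa$ of $R$: $O(\kappa m^2)$ by Dembo, Mallows, and Shepp [6] and $O(\kappa^{1/2}m^{5/4})$ by Newsam and Dietrich [15]. Second, sufficient sizes are known for particular models, notably the Matérn family (Graham et al. [10]; Bachmayr et al. [2]). Third, existence for a given $M$ can be expressed as positivity on a dual cone (Lindquist and Picci [14]). We know of no result on the size needed by a typical matrix.

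The correlation matrices of a given order form a bounded convex set, and we take "typical" to refer to normalized volume on this set, as is customary for moment spaces (Chang, Kemperman, and Studden [4]). Matrices are real and symmetric, the grid is one-dimensional, and the added entries of the circulant are unrestricted. Our lower bounds therefore cover every padding or smoothing scheme.

In this setting we obtain a product formula for the probability that an embedding of order $2M$ exists. It shows that minimal embeddings are exponentially rare and that success becomes likely when $M$ is of order $m^{3/2}$. The bound of [15] cannot give less than order $m^{7/4}$ for these matrices.

The formula does not determine the least size $M_*$. An embedding of one size need not give an embedding of the next, so one of the many smaller sizes might succeed by accident. Our main result rules this out and identifies $M_*$ for almost every matrix. Write the correlations as $r_k=e^{-(k/l)^2}\xi_k$, where $\xi_0,\dots,\xi_m$ is again a correlation sequence and $l$ is as small as possible. Then, as $m\to\infty$,
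$$M_*/l\to\pi/\sqrt{12}\ \text{ in probability},\qquad \Pr(M_*\le xm^{3/2})\to e^{-\pi^2/(36x^2)} .$$

Two of our tools should be credited here. Volumes of convex hulls of convex curves and polygons have known determinantal and Pfaffian expressions (Schoenberg [16]; Karlin and Studden [11]; Faybusovich and Gekhtman [8]; Améndola, Lee, and Meroni [1]), and the product formula comes from evaluating such a Pfaffian. The quantity $l^{-2}$ is the trigonometric analogue of the heat distance of Curto and di Dio [5].

Section 2 recasts the problem in terms of convex bodies, and section 3 derives the product formula. Section 4 studies the factor $\xi$. Section 5 determines $M_*$, and section 6 discusses what remains open. One moment estimate is left to the Appendix.

## 2. Embeddings and convex bodies.

Let $r_0=1$ and $r=(r_1,\dots,r_m)$, and let $R$ have entries $r_{|j-k|}$. Denote by $K$ the set of $r$ for which $R$ is nonnegative definite. By the Carathéodory–Toeplitz theorem, $K$ is the convex hull of the curve
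$$\gamma(\theta)=(\cos\theta,\dots,\cos m\theta),\qquad 0\le\theta\le\pi .$$
Throughout, $r$ is uniform on $K$, and constants implied by $O(\cdot)$ are absolute.

Call an integer $M\ge m$ *admissible* if some nonnegative definite symmetric circulant of order $2M$ has a first row beginning with $r_0,\dots,r_m$. Put $h=\pi/M$. Diagonalizing the circulant shows that $M$ is admissible exactly when $r$ lies in
$$K_M=\operatorname{conv}\{\gamma(sh):s=0,\dots,M\}.$$
We have $K_M\subset K_{2M}$, and $K_M\to K$ as $M\to\infty$. Each interior point of $K$ thus has a least admissible size $M_*$. We write $P(m,M)=\operatorname{vol}K_M/\operatorname{vol}K$.

For $p(\theta)=\sum_{k=0}^mp_k\cos k\theta$, let $L_r(p)=\sum_kp_kr_k$. Then
$$r\in K_M\ \text{ and }\ p\ge0\text{ on }h\mathbb Z\quad\Longrightarrow\quad L_r(p)\ge0. \tag{1}$$

We use the following classical facts (Simon [17]). The partial autocorrelations $(\alpha_0,\dots,\alpha_{m-1})\in(-1,1)^m$ are coordinates on the interior of $K$. They generate the monic orthogonal polynomials through
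$$\Phi_0=1,\qquad \Phi_{k+1}(z)=z\Phi_k(z)-\alpha_k\Phi_k^*(z),\qquad \Phi_k^*(z)=z^k\Phi_k(1/z). \tag{2}$$
The entry $r_{k+1}$ equals $\alpha_k\prod_{j<k}(1-\alpha_j^2)$ plus a function of $\alpha_0,\dots,\alpha_{k-1}$. Hence
$$dr=\prod_{k=0}^{m-1}(1-\alpha_k^2)^{m-1-k}\,d\alpha_k,\qquad V_m:=\operatorname{vol}K=\prod_{k=1}^m\frac{\sqrt\pi\,\Gamma(k)}{\Gamma(k+\frac12)}. \tag{3}$$

Next let $(H_tr)_k=e^{-tk^2}r_k$. For $t>0$ this map convolves the spectral measure with a wrapped normal density, so it sends $K$ into the interior of $K$. Every nonzero $r\in K$ therefore has a unique representation
$$r=H_\tau\xi,\qquad \tau\ge0,\quad \xi\in\partial K,$$
and $\tau\ge t$ if and only if $r\in H_tK$. The length scale of the introduction is $l=\tau^{-1/2}$. Taking the determinant of $H_t$ gives
$$\Pr(\tau\ge t)=e^{-at},\qquad a=\sum_{k=1}^mk^2\sim m^3/3. \tag{4}$$

A similar scaling gives $\Pr(\lambda_{\min}(R)\ge x)=(1-x)^m$. Since $\lambda_{\max}(R)\ge1$, the condition number is typically at least of order $m$, which explains the exponent $7/4$ quoted above.

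## 3. The probability of a nonnegative definite embedding.

We begin with an exact formula.

**THEOREM 1.** *Let $1\le m<M$, and for $0\le j<k\le m$ put*
$$q_{jk}=\frac{\tan^2(kh/2)-\tan^2(jh/2)}{(kh/2)^2-(jh/2)^2}.$$
*Then*
$$P(m,M)=\prod_{k\le m,\ k\text{ odd}}q_{0k}\ \prod_{0\le j<k\le m}q_{jk}^{(-1)^{k-j}}. \tag{5}$$

*Proof.* As $\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$, the set $K_M$ is a cyclic polytope. Lift it by the coordinate $\cos(m+1)\theta$ and project the facets on one side. By Gale's evenness condition [9], this triangulates $K_M$ by the simplices whose vertex indices consist of $\lceil m/2\rceil$ disjoint pairs $\{s,s+1\}$, together with the index $0$ if $m$ is even.

Let $v_s=(1,\gamma(sh))\in\mathbb R^{m+1}$, let $\omega=\sum_{s=0}^{M-1}v_s\wedge v_{s+1}$, and let $n=\lceil m/2\rceil$. Expand $\omega^n/n!$ if $m$ is odd, and $v_0\wedge\omega^n/n!$ if $m$ is even. Terms with a repeated index vanish. The others are the determinants of the simplices, and they share a sign because each is the same multiple of an ordered Vandermonde determinant. So $m!\operatorname{vol}K_M$ is the modulus of the Pfaffian of
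$$A_{jk}=\sum_{s=0}^{M-1}\big[\cos jsh\,\cos k(s+1)h-\cos ksh\,\cos j(s+1)h\big],\qquad 0\le j,k\le m,$$
bordered by the vector of ones when $m$ is even.

With $\phi_s=(s+\frac12)h$ and $S_\pm=\sin((j\pm k)h/2)$, the summand equals
$$S_-\sin(j+k)\phi_s+S_+\sin(j-k)\phi_s .$$
For $|b|<2M$, the sum $\sum_s\sin b\phi_s$ is $1/\sin(bh/2)$ if $b$ is odd and $0$ if $b$ is even. Thus $A_{jk}=0$ for $j+k$ even. For $j+k$ odd, writing $y_k=\tan^2(kh/2)$,
$$A_{jk}=\frac{S_-}{S_+}+\frac{S_+}{S_-}=2+\frac{4y_k}{y_j-y_k}.$$

Up to sign, the Pfaffian is therefore the determinant of the block with $j$ even and $k$ odd, with a column of ones appended when $m$ is even. If $m$ is odd, add the row $j=0$, which is constantly $-2=2y_k/(y_0-y_k)$, to all other rows. If $m$ is even, subtract twice the column of ones from all other columns. We obtain $2^m\prod_{k\text{ odd}}y_k$ times the Cauchy determinant $\det[1/(y_j-y_k)]$, bordered by ones in the second case. Cauchy's formula now gives
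$$m!\operatorname{vol}K_M=2^m\prod_{k\text{ odd}}y_k\prod_{0\le j<k\le m}(y_k-y_j)^{(-1)^{k-j}}.$$
The right side is homogeneous of degree zero in $y$. Letting $M\to\infty$ shows that $m!V_m$ is the same expression with $y_k$ replaced by $(kh/2)^2$. Division yields (5). □

The minimal embedding is a limiting case of (5), but it is quicker to treat it directly.

**COROLLARY 1.** *We have $P(m,m)=4(m/2)^{(m+1)/2}/(m!\,V_m)$, and $P(m,m)^{1/m}\to\sqrt{e/2\pi}\approx0.658$.*

*Proof.* The set $K_m$ is a simplex of volume $|\det F|/m!$, where $F=(\cos(sk\pi/m))_{s,k=0}^m$. Discrete orthogonality gives
$$F^T\operatorname{diag}(\tfrac12,1,\dots,1,\tfrac12)F=\operatorname{diag}(m,\tfrac m2,\dots,\tfrac m2,m).$$
This determines $|\det F|$. The limit follows from (3) and Stirling's formula. □

For example, the minimal embedding succeeds with probability $3/4$ for $m=2$, $135/256$ for $m=3$, and about $0.033$ for $m=10$. The next corollary locates the transition. Put $M_1=m^{3/2}/\log m$ and $\operatorname{sinc}x=(\sin x)/x$.

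**COROLLARY 2.** *Uniformly for $M\ge2m$,*
$$\log P(m,M)=\frac12\sum_{k=1}^m\log\operatorname{sinc}(kh)+O(m^2/M^2). \tag{6}$$
*Consequently, as $m\to\infty$,*
$$\sum_{m\le M<M_1}P(m,M)\to0,\qquad \sup_{M\ge m}\big|P(m,M)-e^{-ah^2/12}\big|\to0. \tag{7}$$

*Proof.* Let $z_k=kh/2\le\pi/4$. Then $\log q_{jk}=G(z_j,z_k)$, where
$$G(x,y)=\log\frac{\operatorname{sinc}(x+y)\operatorname{sinc}(x-y)}{\cos^2x\,\cos^2y}.$$
By (5), with $j$ and $k$ running from $0$ to $m$,
$$2\log P=\sum_k\big[G(0,z_k)-G(z_k,z_k)\big]-\sum_k(-1)^kG(0,z_k)+\sum_{j,k}(-1)^{j+k}G(z_j,z_k).$$
The bracket equals $\log\operatorname{sinc}(kh)$. On $[0,z_m]^2$ we have $G=O(z_m^2)$, $\nabla G=O(z_m)$, and $G_{xy}=O(1)$. An alternating sum of values of a function is bounded by its supremum plus its total variation. Applying this once and twice, respectively, shows that the last two sums are $O(z_m^2)$. This proves (6).

Since $\log\operatorname{sinc}x\le-x^2/6$ and $P(m,M)\le P(m,2M)$, for large $m$ we have $P(m,M)\le\exp(-\mathrm{const}\cdot m^3/M^2)$ for all $M\ge m$. This gives the first limit in (7), and also the second for $M<M_1$. For $M\ge M_1$, (6) gives $\log P=-ah^2/12+O(m^{-1}\log^4m)$. □

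## 4. The matrix left after removing the Gaussian factor.

Comparison of (4) and (7) suggests that $M$ is admissible roughly when $\tau\ge h^2/12$. To prove this we need the distribution of $\xi$.

Let $K'$ be the body $K$ in dimension $m-1$, with points $r'=(r_1,\dots,r_{m-1})$. Apart from a set of zero surface measure, $\partial K$ consists of two smooth sheets over the interior of $K'$, given by $\alpha_{m-1}=\pm1$. At a point $\xi$ of either sheet, the polynomial $\Phi=\Phi_m$ of (2) has $m$ distinct zeros $\zeta_j=e^{\mathrm i\theta_j}$, and
$$\xi=\sum_{j=1}^mw_j\gamma(\theta_j),\qquad w_j>0,\quad\sum_jw_j=1,$$
where conjugate zeros have equal weights [17]. We list first the angles $\theta_1,\dots,\theta_n\in(0,\pi)$, then their negatives, and then whichever of $0,\pi$ occur. The set $E\subset\{1,-1\}$ of real zeros depends only on $m$ and the sheet, and $2n+|E|=m$. Put
$$c_j=w_j|\Phi'(\zeta_j)|^2=w_j\prod_{k\ne j}|\zeta_j-\zeta_k|^2,\qquad c=\sum_{j=1}^mc_j .$$

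**LEMMA 1.** *On each sheet, $\xi$ has density $c/(aV_m)$ with respect to $dr'$. In terms of the weights and $\theta_1,\dots,\theta_n$, with $x_j=\cos\theta_j$, this density is proportional to*
$$c\,\prod_{i<j\le n}(x_i-x_j)^4\ \prod_{j\le n}\Big[w_j\sin\theta_j\prod_{\eta\in E}(x_j-\eta)^2\Big]. \tag{8}$$

*Proof.* Let $p(\theta)=|\Phi(e^{\mathrm i\theta})|^2$. The hyperplane $L_r(p)=0$ supports $K$ at $\xi$, so $(p_1,\dots,p_m)$ is normal to the sheet, and $|p_m|=2$. The velocity of $H_t\xi$ at $t=0$ is $(-k^2\xi_k)_k$. The Jacobian of $(t,r')\mapsto H_t\xi$ is therefore
$$e^{-at}\,\tfrac12\Big|\sum_kk^2p_k\xi_k\Big|=e^{-at}\,\tfrac12\sum_jw_jp''(\theta_j)=e^{-at}c .$$
Integration over $t$ gives the first assertion.

The nodes $x_j$, taken in order, and the weights parametrize the sheet. After a triangular change from Chebyshev polynomials to monomials, their Jacobian is a constant times $\prod_{j\le n}w_j$ times a confluent Vandermonde determinant. This determinant has a double node at each $x_j$ and a simple node at each point of $E$ (compare Killip and Nenciu [12]). Evaluating it gives (8). □

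Put $d=m^{-7/5}$. Call $\xi$ *regular* if its zeros are at mutual arc distance at least $d$ and $\max_jc_j\le m^{-1/20}c$.

**LEMMA 2.** *The probability that $\xi$ is regular tends to one.*

*Proof.* We check separation in the interior, separation at the ends, and the bound on $c_j$.

(a) Fix the sheet, the weights, and all of $\theta_1,\dots,\theta_n$ except $\theta_i$. As a function of $\theta_i$, $c$ is a cosine polynomial of degree at most $m$. By (8), the conditional density $g$ of $\theta_i$ on $(0,\pi)$ is thus a sine polynomial of degree at most $3m$, with a zero of order at least four at each other $\theta_j$.

Let $d_1=m^{-13/10}$. Expand $g$ about the nearest of these zeros, using Taylor's formula with integral remainder. The integral of $g$ over the points within $d_1$ of one of them is then at most
$$d_1^4\int_0^\pi|g^{(4)}|\le(3md_1)^4,$$
by Bernstein's inequality in $L^1$. Summing over $i$, the angles $\theta_1,\dots,\theta_n$ are $d_1$-separated except with probability $O(m^{-1/5})$.

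(b) Relabel so that $\theta_1<\dots<\theta_n$, and condition on everything except $\theta_1$. By (a) we may assume that $\theta_j\ge(j-1)d_1$ for $j\ge2$. Let $d_2=m^{-4/3}$. For $\theta_1\in(0,d_2)$,
$$\frac{x_1-x_j}{1-x_j}=1-O\Big(\frac{d_2^2}{(j-1)^2d_1^2}\Big).$$
So each $x_1-x_j$, their product, and $1+x_1$ are constant on $(0,d_2)$ up to a factor $1+o(1)$. The remaining factors involving $\theta_1$, in (8) and in each $c_j$, are powers of $\sin\theta_1$ and $1-x_1$, which increase there.

The conditional density thus satisfies $g(\theta)\le2g(\theta')$ for $0<\theta<\theta'<d_2$ and large $m$. Hence $\theta_1<d$ has conditional probability at most $2d/(d_2-d)\to0$. The same argument applies at $\pi$.

(c) Let $\mathbb E'$ denote expectation when $r'$ is uniform on $K'$ and the sheet is fixed. The corresponding density is (8) without the factor $c$. Under it, the masses of the conjugate pairs and of the points of $E$ are Dirichlet distributed, with parameters $2$ and $1$, independently of $\Phi$. Therefore $\mathbb E'\max_jw_j=O(m^{-1}\log m)$.

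Bernstein's inequality gives $c_j\le m^2\|\Phi\|_\infty^2\max_kw_k$, the norm being taken on the unit circle. The Appendix proves that
$$\mathbb E'\|\Phi\|_\infty^2=O(m^{17/12}). \tag{9}$$
Since $V_{m-1}/V_m=O(m^{1/2})$ by (3), Lemma 1 yields
$$\mathbb E\,\frac{\max_jc_j}{c}=\frac{V_{m-1}}{aV_m}\sum_{\text{sheets}}\mathbb E'\max_jc_j=O(m^{-1/12}\log m).$$
Markov's inequality completes the proof. □

We next show that the zeros are evenly placed relative to all relevant grids at once. Put $M_2=m^{3/2}\log m$. Given $M\in[M_1,M_2]$, let $u_j$ be the fractional part of $\theta_j/h$, and let $\delta=(h/d)\log m$. Then $\delta=O(m^{-1/10}\log^2m)$, and for regular $\xi$,
$$\sum_{k\ne j}\frac{h}{|\zeta_j-\zeta_k|}=O(\delta)\qquad\text{for every }j. \tag{10}$$

**LEMMA 3.** *Fix $\varepsilon\in(0,1)$. With probability tending to one, $\xi$ is regular and, for every integer $M\in[M_1,M_2]$,*
$$\sum_{j=1}^mc_ju_j(1-u_j)\ge(1-\varepsilon/2)\,c/6. \tag{11}$$

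*Proof.* Fix $M$, and condition on the sheet, the weights, and the integers $\lfloor\theta_j/h\rfloor$ for $j\le n$. This confines $(\theta_1,\dots,\theta_n)$ to a cube of side $h$. We need only consider cubes containing a regular point. Let $c_j^\circ$ and $c^\circ$ be the values at one such point.

Within the cube, each distance $|\zeta_j-\zeta_k|$ changes by at most $2h$. By (10), $c_j=(1+O(\delta))c_j^\circ$ throughout. Apart from $c$, the factors of (8) involving $\theta_i$ are bounded powers of the distances from $\zeta_i$ to the other zeros. Moving $\theta_i$ alone therefore changes (8) by a factor $1+O(\delta)$.

It follows that $u_i$ has conditional density $1+O(\delta)$ on $(0,1)$ given all the other variables, and hence also given $u_1,\dots,u_{i-1}$. The conditional mean of $u_i(1-u_i)$ is thus $1/6+O(\delta)$.

Conjugate zeros contribute equally to (11), and the real zeros account for at most $2m^{-1/20}c^\circ$ of $c^\circ$. Also $\sum_j(c_j^\circ)^2\le m^{-1/20}(c^\circ)^2$. Apply the Azuma–Hoeffding inequality to $2\sum_{i\le n}c_i^\circ u_i(1-u_i)$. For large $m$, it shows that (11) fails with conditional probability at most $\exp(-\mathrm{const}\cdot\varepsilon^2m^{1/20})$. Summing over the at most $M_2$ values of $M$ and using Lemma 2 proves the lemma. □

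## 5. The smallest nonnegative definite embedding.

The first result excludes accidental embeddings.

**THEOREM 2.** *Fix $\varepsilon\in(0,1)$. With probability tending to one as $m\to\infty$, every admissible $M$ satisfies $\tau\ge(1-\varepsilon)h^2/12$.*

*Proof.* Sizes $M<M_1$ are excluded by (7). A violation with $M>M_2$ forces $\tau<\pi^2/(12M_2^2)$, which by (4) has probability $O(\log^{-2}m)$. So assume the event of Lemma 3, and let $M\in[M_1,M_2]$ satisfy $\tau<(1-\varepsilon)h^2/12$. We construct a polynomial that contradicts (1).

Let $\theta_j^-\le\theta_j\le\theta_j^+$ be the nearest points of $h\mathbb Z$ on either side of $\theta_j$, both equal to $\theta_j$ if it lies on the grid. Define
$$p(\theta)=\prod_{j=1}^m4\sin\frac{\theta-\theta_j^-}2\,\sin\frac{\theta-\theta_j^+}2 .$$
Each factor is a trigonometric polynomial of degree one that is nonnegative on $h\mathbb Z$. The product is even, because the zeros of $\Phi$ are closed under conjugation. Since $r=H_\tau\xi$,
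$$L_r(p)=\sum_jw_j\,\mathbb E_X\,p(\theta_j+X),\qquad X\sim\mathcal N(0,2\tau).$$

Write $p(\theta_j+x)=|\Phi'(\zeta_j)|^2F_j(x)Q_j(x)$, where $F_j$ is the $j$th factor of $p$ at $\theta_j+x$ and
$$Q_j(x)=\prod_{k\ne j}\prod_\pm\frac{\sin((\theta_j+x-\theta_k^\pm)/2)}{\sin((\theta_j-\theta_k)/2)}.$$
Each quotient differs from one by at most $(|x|+h)/|\zeta_j-\zeta_k|$. By (10), for all real $x$,
$$|Q_j(x)-1|\le e^{O(\delta)(1+|x|/h)}-1,\qquad |F_j(x)|\le(|x|+h)^2.$$
As $X/h$ is a centered normal variable of variance less than one, $\mathbb E_X|F_j(Q_j-1)|=O(\delta h^2)$.

If $\theta_j$ is off the grid, then
$$\mathbb E_XF_j=2\cos(h/2)-2e^{-\tau}\cos\big((u_j-\tfrac12)h\big)=2\tau-u_j(1-u_j)h^2+O(h^4).$$
The final expression is also valid on the grid, where $u_j=0$ and $\mathbb E_XF_j=2-2e^{-\tau}$. Summing over $j$ and using (11),
$$L_r(p)=2\tau c-h^2\sum_jc_ju_j(1-u_j)+O(\delta h^2c)\le h^2c\,\big(-\varepsilon/12+O(\delta)\big).$$
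This is negative for large $m$, uniformly in $M$. By (1), $M$ is not admissible. □

Theorem 2 is an approximate inclusion between two sets whose volumes, by Corollary 2, nearly agree. The reverse inclusion follows, and with it the main result.

**THEOREM 3.** *Let $R$ be uniformly distributed over the real symmetric Toeplitz correlation matrices of order $m+1$, and let $m\to\infty$.*

(a) *For any deterministic sequence $M=M(m)\ge m$, the events "$M$ is admissible" and "$M\ge\pi l/\sqrt{12}$" differ by an event of probability tending to zero.*

(b) *$M_*/l\to\pi/\sqrt{12}$ in probability.*

(c) *For every $x>0$, $\Pr(M_*\le xm^{3/2})\to\exp(-\pi^2/(36x^2))$.*

*Proof.* Put $t=h^2/12$. The second event in (a) is $\{\tau\ge t\}$. By Theorem 2 and (4), for each $\varepsilon\in(0,1)$,
$$\Pr(r\in K_M,\ \tau<t)\le o(1)+e^{-(1-\varepsilon)at}-e^{-at}\le o(1)+\frac{\varepsilon}{1-\varepsilon}.$$
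The left side therefore tends to zero. By (4) and (7) the two events have asymptotically equal probabilities, so $\Pr(r\notin K_M,\ \tau\ge t)\to0$ as well. This proves (a).

Let $M_0=\pi l/\sqrt{12}$. Theorem 2 gives $M_*\ge\sqrt{1-\varepsilon}\,M_0$ with probability tending to one. For the upper bound, apply (a) to the finitely many sizes $\lceil(1+\varepsilon)^im^{3/2}\rceil$ with $|i|\le I$. By (4), one of them lies in $[M_0,(1+2\varepsilon)M_0]$ with a probability whose lower limit is arbitrarily close to one when $I$ is large. By (a), that size is admissible outside an event of vanishing probability. This proves (b).

Finally, (4) gives
$$\Pr(M_0\le xm^{3/2})=\exp\Big(-\frac{a\pi^2}{12x^2m^3}\Big)\to\exp\Big(-\frac{\pi^2}{36x^2}\Big),$$
and (c) follows from (b). □

The limit law has median $\pi/(6\sqrt{\log2})\approx0.63$. Part (a) applies in particular to the powers of two used in practice.

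The proof does not exhibit an embedding. The classical Fejér–Korovkin lag window supplies one at the price of a constant factor, and it serves for all larger sizes at once.

**THEOREM 4.** *For every $x>0$,*
$$\liminf_{m\to\infty}\Pr\big(\text{every }M\ge xm^{3/2}\text{ is admissible}\big)\ge\exp(-\pi^2/(24x^2)).$$

*Proof.* Put $N=2\lceil xm^{3/2}\rceil-m$. Let $\lambda_k$ be the normalized autocorrelation of the vector $(\sin(\pi j/(N+1)))_{j=1}^N$. This sequence is nonnegative definite, vanishes for $|k|\ge N$, and has $\lambda_1=\cos(\pi/(N+1))$. Since $1-\cos k\theta\le k^2(1-\cos\theta)$, we have $\lambda_k\ge1-\pi^2k^2/(2N^2)$.

Suppose $r_k=\lambda_k\rho_k$ for $k\le m$, with $\rho\in K$. Extend $\rho$ to a correlation sequence on $\mathbb Z$, for instance by its autoregressive recursion. Then $(\lambda_k\rho_k)$ is nonnegative definite and supported in $|k|<N$. For any $M\ge xm^{3/2}$, wrapping it modulo $2M$ gives a nonnegative definite circulant. The entries $0,\dots,m$ are unchanged because $2M-m\ge N$.

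The vectors $r$ of this form make up a fraction $\prod_{k=1}^m\lambda_k$ of $K$. The lower limit of this product is at least $\exp(-\pi^2/(24x^2))$. □

## 6. Discussion.

Measured by volume, the correlation matrices with nonnegative definite minimal embeddings are exponentially rare. A typical matrix needs transforms of length proportional to $m^{3/2}$, however the padding is chosen. Its requirement is set by the single number $l$, which can be found by bisection using tests of Toeplitz positivity. This does not conflict with the success of the method on standard models, since convex, decreasing, nonnegative sequences always have minimal embeddings [7]. It shows that such success comes from the special structure of those models.

The constant $\pi/\sqrt{12}$ has a simple meaning. Sharing a spectral line between its two neighboring grid frequencies, with its mean preserved, creates a variance $u(1-u)h^2$, whose average over $u$ is $h^2/6$. The Gaussian factor provides a variance $2/l^2$. The threshold is the point where these are equal.

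Two questions remain. We have not proved that all sizes above $(1+\varepsilon)\pi l/\sqrt{12}$ are admissible simultaneously. Theorem 3 treats any prescribed size, while the simultaneous bound of Theorem 4 loses a factor $\sqrt{3/2}$ in scale. Also, our arguments rely on the one-dimensional structure of $K$, and we have no corresponding result for fields on grids of higher dimension.

## Appendix.

We prove (9) by a summation by parts of the kind commonly used with Prüfer variables (Kiselev, Last, and Simon [13]).

Apply (3) in dimension $m-1$. Under $\mathbb E'$, the variables $\alpha_0,\dots,\alpha_{m-2}$ are independent and symmetric. They have variances $v_k=1/(2(m-k)-1)$ and fourth moments $O(v_k^2)$.

Fix $z=e^{\mathrm i\theta}$ with $s=|\sin\theta|>0$, and put $B_k=z\Phi_k(z)/\Phi_k^*(z)$. Then $|B_k|=1$, $B_k$ is independent of $\alpha_k$, and (2) gives
$$|\Phi_{k+1}|=|\Phi_k|\,|1-\alpha_kB_k|,\qquad B_{k+1}=z\,\frac{B_k-\alpha_k}{1-\alpha_kB_k}.$$
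Let $\mu_k=\mathbb E'|\Phi_k|^3$ and $b_k=\mathbb E'[|\Phi_k|^3B_k^2]/\mu_k$, so that $|b_k|\le1$.

The functions $|1-\alpha_kB_k|^3$ and $|1-\alpha_kB_k|^3B_{k+1}^2$ are bounded for $|\alpha_k|<1$ and smooth for $|\alpha_k|\le\frac12$, uniformly in $B_k$. Expanding in $\alpha_k$, whose odd moments vanish, gives
$$\frac{\mu_{k+1}}{\mu_k}=1+v_k\Big(\frac94+\frac34\operatorname{Re}b_k\Big)+O(v_k^2),\qquad b_{k+1}=z^2b_k+O(v_k). \tag{A1}$$

The second relation reads $(z^2-1)b_k=b_{k+1}-b_k+O(v_k)$, where $|z^2-1|=2s$. On the range $m-k\ge1/s$, the $v_k$ increase, and both $\max v_k$ and $\sum v_k^2$ are $O(s)$. Summation by parts therefore gives $\sum v_kb_k=O(1)$ over this range.

The remaining $v_k$ sum to at most $\frac12\log(1/s)+O(1)$, and all the $v_k$ together sum to $\frac12\log m+O(1)$. The first relation in (A1) now yields
$$\mu_{m-1}=O\big(m^{9/8}s^{-3/8}\big).$$

Since $|\Phi|\le2|\Phi_{m-1}|$ on the circle and $s^{-3/8}$ is integrable, $\mathbb E'\int|\Phi|^3d\theta=O(m^{9/8})$. By Bernstein's inequality, $|\Phi|\ge\frac12\|\Phi\|_\infty$ on an arc of length $1/m$, so $\|\Phi\|_\infty^3\le8m\int|\Phi|^3d\theta$. Hence
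$$\mathbb E'\|\Phi\|_\infty^2\le\big(\mathbb E'\|\Phi\|_\infty^3\big)^{2/3}=O(m^{17/12}),$$
which is (9).
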